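\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Distributed Controller Synthesis of Collaborative Signal Temporal Logic Tasks on Arbitrary Task Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed control of dynamically coupled agents under collaborative signal temporal logic (STL) tasks. Liu, Saoud and Dimarogonas gave a closed-form controller for first-order agents with an acyclic task dependency graph. We replace acyclicity by a condition that is both necessary and sufficient. Our agents have unknown strict-feedback dynamics of any order, positive definite gains and unconstrained inputs. The predicates are smooth and concave, and some of them confine the outputs to a bounded set. For any task graph and any assignment of time windows to the predicates, we give a memoryless law in which each agent uses only the predicates that involve it. The law makes all predicates positive on their windows if and only if some continuous signal with the same initial output does. It is therefore complete for conjunctions of always-tasks, and for negation-free bounded STL once suitable windows are supplied. Eventually-tasks over conjunctions of predicates, with intervals of positive length, need no windows if one scalar parameter is small enough. With auxiliary states and a known workspace bound, these results hold on every connected undirected communication graph, with no loss of robustness.
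\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, signal temporal logic, distributed control, barrier functions, prescribed performance control.
\end{IEEEkeywords}

\section{Introduction}

Teams of robots, vehicle platoons and building networks must often meet requirements that involve several agents and come with deadlines. Signal temporal logic (STL) \cite{maler} expresses such requirements, and its robust semantics \cite{fainekos,donze} measures how well a signal meets them. For large networks, closed-form feedback is an attractive way to enforce STL tasks, since it avoids discretization and online optimization. Prescribed performance control (PPC) \cite{br08} provides such feedback by confining the robustness of each task to a funnel \cite{lvd17,ld19}.

Liu, Saoud and Dimarogonas \cite{source} combined PPC with assume-guarantee contracts to handle distinct collaborative tasks under unknown dynamical couplings. Their main theorem concerns first-order agents. It requires that the task dependency graph be acyclic, that it be contained in the communication graph, and that the gradient of each task with respect to the state of its owner not vanish.

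Two obstacles prevent a direct extension. First, acyclicity and the gradient hypothesis serve to make the task gradients linearly independent. Independence already fails for agents on a ring who must each stay near the next one. Second, a funnel is a hard constraint from time zero, long before its task is due. Funnels designed separately by different agents can therefore conflict even when the tasks do not.

In this paper, each predicate receives a multiplier that is a soft penalty outside its time window and a barrier inside it. Each agent follows the weighted sum of the gradients of its own predicates. For concave predicates, the mere existence of a feasible point prevents large multipliers from cancelling each other. No agent needs to know that point or its margin.

{\bf Related work:} The controller of \cite{ld19} guarantees collaborative tasks when the agents of a cluster share one formula. The method of \cite{ld20} allows cycles, but it uses the agents' models and a barrier function built beforehand for a whole group. Acyclic task graphs are assumed in \cite{march24b}, and \cite{march24a} rewrites tasks by optimization to fit a communication graph. The closest successor of \cite{source} known to us is the work of Zaccherini, Liu and Dimarogonas \cite{zac26}. It allows tasks between agents that are not neighbors, by using multi-hop observers and tightening the tasks by the worst-case estimation error. It keeps first-order dynamics and an acyclic task graph \cite[Assumption 4]{zac26}. The contract decomposition in \cite{kanno} applies to general partitions; its controllers solve mixed-integer programs for known discrete-time linear models.

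For a single unknown system of high order, Mehdifar et al.\ \cite{mehdifar} enforce coupled time-varying constraints by merging them into one smoothed minimum, so their law needs the values of all constraints. Model-free barrier functions for higher-order systems are developed in \cite{lanza}, and \cite{das} tracks tubes computed in advance from an STL formula.

Several of our ingredients are known. Sums of barrier gradients over the edges of a graph are used for connectivity and synchronization \cite{ji,lee}. Barriers with a time-varying relaxation appear in \cite{fazlyab}, and gains that grow towards a deadline in \cite{song}. Our multiplier comes from the Moreau envelope \cite{moreau} of the logarithmic barrier and has the form of the smoothing function in \cite{chen}. The link between constraint qualifications and bounded multipliers is classical \cite{mf,gauvin}. The recursion for higher orders is that of \cite{br14}, with the initially unbounded funnels of \cite{irs}.

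Our contributions concern the following three levels. They assume strict-feedback agents with positive definite gains and unconstrained inputs, smooth concave predicates, and a bounded workspace.
\begin{itemize}[leftmargin=*]
\item \emph{Task dependencies and dynamics.} For every task graph and all agent orders, one explicit law enforces the predicates on given time windows whenever any continuous signal can (Theorem~\ref{thm:main}). It needs no tuning and no funnel design. A version without concavity recovers the guarantees of \cite{source} (Remark~\ref{rem:source}).
\item \emph{Specifications.} Every strictly satisfiable negation-free bounded formula has windows with which the law enforces it (Corollary~\ref{cor:stl}). For always-tasks these windows are part of the formula. For eventually-tasks with non-temporal arguments and intervals of positive length, no satisfaction time has to be chosen, provided one parameter is small enough (Theorem~\ref{thm:probe}).
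\item \emph{Communication.} Given a bound on the workspace, auxiliary states extend these results to every connected undirected communication graph without tightening any task (Theorem~\ref{thm:relay}).
\end{itemize}
We know of no earlier closed-form distributed STL controller with such a completeness property.

\section{Preliminaries and Problem Formulation}

{\bf Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $\dist(t,W)$ for the distance from $t$ to a set $W$, with $\dist(t,\emptyset)=\infty$. Inequalities between vectors are componentwise. A \emph{signal} is a continuous map $y:\Rp\to\R^n$.

\subsection{Signal temporal logic}

Let $J=\{1,\dots,M\}$ index predicates $\mu_j$ with predicate functions $h_j:\R^n\times\Rp\to\R$. We consider the formulae
\begin{equation}\label{eq:syntax}
\begin{split}
\phi::={}&\mu_j\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\\
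&\mid G_{[a,b]}\phi\mid F_{[a,b]}\phi\mid\phi_1U_{[a,b]}\phi_2,
\end{split}
\end{equation}
with $0\le a\le b<\infty$. A negated predicate counts as a new predicate with function $-h_j$. The robustness \cite{donze} of a predicate is $\rho^{\mu_j}(y,t)=h_j(y(t),t)$. The operators $\wedge$ and $\vee$ take the minimum and the maximum of their arguments, and $G_{[a,b]}$ and $F_{[a,b]}$ take the minimum and the maximum over $[t+a,t+b]$. The robustness of $\phi_1U_{[a,b]}\phi_2$ is
\[
\max_{t_1\in[t+a,t+b]}\min\Big\{\rho^{\phi_2}(y,t_1),\min_{t_2\in[t,t_1]}\rho^{\phi_1}(y,t_2)\Big\}.
\]
All these functions are continuous in $t$ when the $h_j$ are continuous. We say that $y$ \emph{strictly satisfies} $\phi$ if $\rho^\phi(y,0)>0$, which implies Boolean satisfaction \cite{fainekos}. The predicates are called \emph{concave} if every $h_j(\cdot,t)$ is concave.

\subsection{Multi-agent systems}

Agent $i\in I=\{1,\dots,N\}$ has order $r_i\ge1$, states $x_{i,1},\dots,x_{i,r_i}\in\R^{n_i}$, output $y_i=x_{i,1}$ and input $v_i\in\R^{n_i}$. With the convention $x_{i,r_i+1}:=v_i$, its dynamics are
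\begin{equation}\label{eq:plant}
\dot x_{i,k}=f_{i,k}(t,\bar x_k)+g_{i,k}(t,\bar x_k)\,x_{i,k+1},\quad 1\le k\le r_i .
\end{equation}
Here $\bar x_k$ stacks the states $x_{l,m}$ of all agents $l\in I$ with $m\le\min\{k,r_l\}$. In particular, $\bar x_1=y\in\R^n$ with $n=\sum_in_i$. We put $r=\max_ir_i$ and $x=\bar x_r$.

\begin{assumption}\label{as:plant}
The maps $f_{i,k}$ and $g_{i,k}$ are measurable in $t$ and continuous in $\bar x_k$. On every compact set of pairs $(t,\bar x_k)$ they are bounded, and there is $\underline g>0$ such that $z^\top g_{i,k}z\ge\underline g\|z\|^2$ for all $z\in\R^{n_i}$.
\end{assumption}

Neither these maps nor their bounds are known to the controller. The agents of \cite{source} have first order and an input matrix $g_i$ with $g_ig_i^\top$ positive definite. They take the form \eqref{eq:plant} after the substitution $u_i=g_i^\top v_i$, with all couplings included in $f_{i,1}$.

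A subset $J_0\subseteq J$ of \emph{permanent} predicates must be positive at all times. Let
\[
Y(t)=\{y\in\R^n: h_j(y,t)\ge0\text{ for all }j\in J_0\}.
\]

\begin{assumption}\label{as:pred}
Each $h_j$ is continuously differentiable. If $r\ge2$, then $\nabla_yh_j$ is locally Lipschitz in $(y,t)$. For every $T\ge0$, the set $\bigcup_{t\le T}Y(t)$ is bounded.
\end{assumption}

The last condition holds if each agent has a workspace predicate $R_i^2-\|y_i\|^2$. Assumptions~\ref{as:plant} and~\ref{as:pred} are in force throughout the paper.

\subsection{Interaction topologies among agents}

The function $h_j$ depends only on time and on the outputs of a set $S_j\subseteq I$ of agents, one of which is its \emph{owner}. The task dependency graph has an edge from the owner to every other member of $S_j$. We place no restriction on this graph, nor on the graph of dynamical couplings in \eqref{eq:plant}. The agents share a clock. Until Section~\ref{sec:relay}, the members of $S_j$ can read each other's outputs.

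\subsection{Problem statement}

\begin{definition}\label{def:window}
A \emph{windowed task} is a family $W=(W_j)_{j\in J}$ of closed, possibly empty, subsets of $\Rp$, with $W_j=\Rp$ for $j\in J_0$. A signal $y$ \emph{meets} $W$ if $h_j(y(t),t)>0$ for all $j\in J$ and $t\in W_j$. We write $J(t)=\{j: t\in W_j\}$.
\end{definition}

\begin{problem}\label{pb}
Find feedback laws such that $v_i$ depends only on time, the state of agent $i$, and the functions, windows and arguments of the predicates with $i\in S_j$. The closed-loop output should meet $W$ whenever some signal starting at $y(0)$ meets $W$.
\end{problem}

Section~\ref{sec:comp} relates STL to windowed tasks and develops the compositional estimate. Section~\ref{sec:design} solves Problem~\ref{pb} for concave predicates and then extends the solution.

\section{Time Windows and Compositional Reasoning}\label{sec:comp}

\subsection{From STL tasks to time windows}

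A windowed task $W$ is a \emph{schedule} for $\phi$ if every signal that meets $W$ strictly satisfies $\phi$. Give each occurrence of a predicate its own index, and let $\psi$ be a conjunction of predicates. The three kinds of task in \cite{source} are scheduled by assigning these windows to the predicates of $\psi$:
\begin{equation}\label{eq:sched}
\begin{array}{ll}
G_{[a,b]}\psi: & [a,b],\\
F_{[a,b]}\psi: & \{t^*\},\\
F_{[a,b]}G_{[a',b']}\psi: & [t^*+a',t^*+b'],
\end{array}
\end{equation}
where $t^*\in[a,b]$ is a design choice. A choice of this kind is also made in \cite{lvd17,source}.

We call $\phi$ \emph{satisfiable from $y_0$} if some signal starting at $y_0$ strictly satisfies $\phi$ and keeps the permanent predicates positive at all times. The next elementary fact shows that schedules lose nothing.

\begin{proposition}\label{prop:sched}
A formula \eqref{eq:syntax} is satisfiable from $y_0$ if and only if it has a schedule that is met by some signal starting at $y_0$.
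\end{proposition}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\subsection{Multipliers and local contracts}

On the open set $\Op=\{(h,\sigma)\in\R^2:h>0\text{ or }\sigma\ne0\}$, define the smooth positive function
\begin{equation}\label{eq:Lambda}
\Lambda(h,\sigma)=\frac{2}{h+\sqrt{h^2+4\sigma^2}} .
\end{equation}
For $\sigma>0$ it is finite for every $h$, and for $\sigma=0$ it equals $1/h$. For each $j$, fix a Lipschitz function $\sigma_j:\Rp\to[0,1]$ whose zero set is $W_j$. The default choice is
\begin{equation}\label{eq:sigma}
\sigma_j(t)=\min\{1,\dist(t,W_j)\}.
\end{equation}
The multiplier of predicate $j$ and the desired direction of agent $i$ are
\begin{equation}\label{eq:p}
\lambda_j=\Lambda\big(h_j(y,t),\sigma_j(t)\big),\quad
p_i=\sum_{j:\,i\in S_j}\lambda_j\nabla_{y_i}h_j(y,t).
\end{equation}
We write $p=\sum_j\lambda_j\nabla_yh_j$ for the stack of the $p_i$, and $\ell=\sum_j\lambda_j$.

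A locally absolutely continuous curve $y$ is \emph{admissible} on an interval if $(h_j(y(t),t),\sigma_j(t))\in\Op$ there for all $j$. Equivalently, every predicate is positive on the part of its window that lies in the interval. In particular, $y(t)\in Y(t)$.

\begin{definition}\label{def:contract}
Let $y$ be admissible on an interval $\T$. Agent $i$ satisfies its \emph{local contract} on $\T$ with constants $c_0,C_0>0$ if
\begin{equation}\label{eq:contract}
p_i^\top\dot y_i\ge c_0\|p_i\|^2-C_0\quad\text{almost everywhere on }\T .
\end{equation}
\end{definition}

In the spirit of \cite{source}, admissibility is the assumption and \eqref{eq:contract} is the guarantee. An agent does not promise to satisfy any particular task. It promises only to move along $p_i$ when $p_i$ is large.

\subsection{Compositional reasoning for arbitrary task graphs}

\begin{definition}\label{def:regular}
Let $J_0\subseteq A\subseteq J$. The set $A$ is \emph{feasible} at $t$ if some $y\in\R^n$ has $h_j(y,t)>0$ for all $j\in A$. It is \emph{regular} at $t$ if, for every $y\in Y(t)$, no convex combination of the vectors
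\[
\nabla_yh_j(y,t),\qquad j\in A,\quad h_j(y,t)\le0,
\]
is zero.
\end{definition}

Feasibility is Slater's condition, and regularity is the extended Mangasarian--Fromovitz condition. The following implication is standard.

\begin{lemma}\label{lem:slater}
If the predicates are concave and $A$ is feasible at $t$, then $A$ is regular at $t$.
\end{lemma}
\begin{IEEEproof}
Let $y^\circ$ be a feasible point. If $j\in A$ and $h_j(y,t)\le0$, then
\[
\nabla_yh_j(y,t)^\top(y^\circ-y)\ge h_j(y^\circ,t)-h_j(y,t)>0.
\]
Every convex combination of these gradients thus has a positive inner product with $y^\circ-y$.
\end{IEEEproof}

Given $t_0>0$, let $H>0$ bound all $|h_j|$ and $|\partial_th_j|$ on the compact set $\{(y,t):t\le2t_0,\ y\in Y(t)\}$. Define
\begin{equation}\label{eq:V}
V=1+\sum_{j\in J}\Big[\ln\big((H+1)\lambda_j\big)+\tfrac12\sigma_j^2\lambda_j^2\Big].
\end{equation}
The next proposition combines the local contracts into one estimate for the network. It does not refer to any graph.

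\begin{proposition}\label{prop:comp}
Let $A$ be regular at $t_0>0$, and let $s\in(0,1]$ and $c_0,C_0>0$. There are $\eta\in(0,t_0/2]$ and $c,C>0$, independent of the functions $\sigma_j$, with the following property. Suppose that, on an interval $\T\subseteq[t_0-\eta,t_0+\eta]$ of positive length, $y$ is admissible, all agents satisfy \eqref{eq:contract}, and almost everywhere
\begin{equation}\label{eq:sigcond}
\begin{aligned}
&\sigma_j\ge s,\quad|\dot\sigma_j|\le1/s&&\text{for }j\notin A,\\
&|\sigma_j\dot\sigma_j|\le\eta&&\text{for }j\in A .
\end{aligned}
\end{equation}
Then, on $\T$ and for every $j\in J$,
\begin{gather}
1\le1+\ln\big((H+1)\lambda_j\big)\le V\le3(H+1)\ell,\label{eq:Vbounds}\\
\dot V\le C-c\,\ell^2\quad\text{almost everywhere}.\label{eq:Vdot}
\end{gather}
\end{proposition}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\section{Distributed Controller Design}\label{sec:design}

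\subsection{Local controller design}

Let $\beta(t)=\min\{t,1\}$. Agent $i$ computes, for $k=2,\dots,r_i$,
\begin{equation}\label{eq:law}
\begin{gathered}
\alpha_{i,1}=p_i,\qquad \xi_{i,k}=\beta(t)\,(x_{i,k}-\alpha_{i,k-1}),\\
\alpha_{i,k}=-\frac{\xi_{i,k}}{1-\|\xi_{i,k}\|^2},\qquad v_i=\alpha_{i,r_i}.
\end{gathered}
\end{equation}
A first-order agent simply applies $v_i=p_i$. The law has the information structure of Problem~\ref{pb}. A \emph{closed-loop solution} is a Carath\'eodory solution of \eqref{eq:plant} and \eqref{eq:law} along which $y$ is admissible and all $\|\xi_{i,k}\|<1$.

\begin{lemma}\label{lem:local}
For every $t_0>0$ there are $c_0,C_0>0$, independent of the functions $\sigma_j$, such that every closed-loop solution satisfies \eqref{eq:contract} for all $i$ on the part of $[t_0/2,2t_0]$ where it is defined.
\end{lemma}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

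We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:plant} and~\ref{as:pred} hold. Let $W$ be any windowed task, and apply \eqref{eq:law}.
\begin{enumerate}[label=\roman*),leftmargin=1.6em]
\item Suppose that $h_j(y(0),0)>0$ for $j\in J(0)$ and that $J(t)$ is regular at every $t>0$. Then a closed-loop solution exists, every maximal one is defined on $\Rp$, and its output meets $W$. The state and the inputs are bounded on bounded time intervals.
\item If the predicates are concave, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item some signal starting at $y(0)$ meets $W$;
\item $h_j(y(0),0)>0$ for $j\in J(0)$, and $J(t)$ is feasible at every $t>0$;
\item the conclusion of i) holds.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Thus, for concave predicates, if \eqref{eq:law} fails to meet $W$, then so does every controller, even a centralized one that knows the model. Predicates that are never due at the same time may contradict each other, however short the gap between their windows. The law uses only the current values and gradients of the $h_j$, so these may describe targets whose future motion is unknown.

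\begin{remark}\label{rem:source}
(Recovering \cite{source}) The guarantees in \cite[Sec.~IV]{source} read
\[
\rho_i^{\max}-\gamma_i(t)<\rho_i(y)<\rho_i^{\max},\qquad t\ge0,
\]
where $\rho_i$ is the smooth robustness function of agent $i$ and $\gamma_i>0$. Take $h_i^-=\rho_i-\rho_i^{\max}+\gamma_i$ and $h_i^+=\rho_i^{\max}-\rho_i$ as permanent predicates. Suppose, as there, that they are positive initially, that the regions $Y(t)$ are bounded, that the task graph is acyclic, and that $\nabla_{y_i}\rho_i\ne0$ on $Y(t)$.

In a topological order, the Jacobian of $(\rho_i)_i$ is block triangular with nonzero diagonal blocks, so the gradients $\nabla_y\rho_i$ are linearly independent. Since $h_i^++h_i^-=\gamma_i>0$, at most one of $h_i^\pm$ vanishes at a given point of $Y(t)$. Hence $J$ is regular, and Theorem~\ref{thm:main}~i) shows that \eqref{eq:law} enforces the guarantees. Any locally bounded measurable internal input can be absorbed into the time dependence of $f_{i,1}$. The contracts of \cite{source} are therefore satisfied uniformly strongly.

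The upper bounds play no role in STL satisfaction. If they are dropped and the $\rho_i$ are concave, part ii) replaces both acyclicity and the gradient hypothesis by feasibility.
\end{remark}

\begin{remark}\label{rem:grad}
(On the gradient hypothesis) The condition $\nabla_{y_i}\rho_i\neq0$ is a real restriction, and for collaborative tasks it does not follow from concavity. Let $\rho(y_1,y_2)$ be continuously differentiable, and let $\{\rho\ge a\}$ be nonempty and bounded. Choose a point $\bar y$ of this set that maximizes the first coordinate of $y_2$. Then $\rho(y_1,\bar y_2)\le a$ for all $y_1$, since otherwise that coordinate could be increased. So $\rho(\bar y)=a$ and $\nabla_{y_1}\rho(\bar y)=0$. For a collaborative task with bounded superlevel sets, the hypothesis thus fails somewhere on every nonempty level set. Theorem~\ref{thm:main} does not use it.
\end{remark}

\subsection{Global task satisfaction}

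\begin{corollary}\label{cor:stl}
Let the predicates be concave, and let $\phi$ be a formula \eqref{eq:syntax}.
\begin{enumerate}[label=\roman*),leftmargin=1.6em]
\item With any schedule for $\phi$ that satisfies (b), the closed loop strictly satisfies $\phi$ and keeps the permanent predicates positive.
\item Such a schedule exists if and only if $\phi$ is satisfiable from $y(0)$.
\item If $\phi$ is a conjunction of tasks $G_{[a,b]}\psi$, with each $\psi$ a conjunction of predicates, then the windows \eqref{eq:sched} form such a schedule whenever $\phi$ is satisfiable from $y(0)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Parts i) and ii) follow from Theorem~\ref{thm:main}~ii) and Proposition~\ref{prop:sched}. In iii), a signal that keeps the permanent predicates positive strictly satisfies $\phi$ exactly when it meets the windows \eqref{eq:sched}.
\end{IEEEproof}

Replacing each $h_j$ that occurs in $\phi$ by $h_j-\delta$ lowers $\rho^\phi$ by exactly $\delta$. Hence the corollary also applies to the requirement $\rho^\phi(y,0)>\delta$, for every $\delta$ below the best achievable robustness. No smooth approximation of conjunctions is involved.

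\subsection{Eventually-tasks without a schedule}

A poor choice of $t^*$ in \eqref{eq:sched} can conflict with the always-task of a distant agent. We now remove this choice. The eventually-tasks take turns, and each is attempted with a large but finite gain.

Let $J^1,\dots,J^Q\subseteq J$ be disjoint nonempty groups of predicates whose windows are empty, and put $\psi_q=\bigwedge_{j\in J^q}\mu_j$. For $\tau\in(0,1)$, the \emph{slots} of group $q$ are the intervals
\[
[(2Qm+2q-1)\tau,\ (2Qm+2q)\tau],\qquad m=0,1,\dots
\]
Let $\T_q$ be their union, and set
\begin{equation}\label{eq:probe}
\sigma_j(t)=\min\Big\{1,\ \tau^2+\frac{\dist(t,\T_q)}{\tau}\Big\},\qquad j\in J^q .
\end{equation}
All other predicates use \eqref{eq:sigma}.

\begin{theorem}\label{thm:probe}
Let the predicates be concave. Let $\Theta$ be built by the operators in \eqref{eq:syntax} from formulae $F_{[a,b]}\psi_q$ with $a<b$. Suppose that some signal starting at $y(0)$ meets $W$ and strictly satisfies $\Theta$. Apply \eqref{eq:law} with \eqref{eq:probe}. Then the conclusion of Theorem~\ref{thm:main}~i) holds for every $\tau\in(0,1)$. Moreover, there is $\tau_0>0$ such that, for $\tau<\tau_0$, every maximal closed-loop solution strictly satisfies $\Theta$.
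\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

The theorem covers conjunctions of always- and eventually-tasks. It also covers disjunctions of eventually-tasks and recurrent tasks $G_{[a',b']}F_{[a,b]}\psi_q$. The threshold $\tau_0$ depends on the plant and on the tasks, and a small $\tau$ means high gains and fast switching. If $\tau$ is too large, $\Theta$ may fail, but $W$ is still met.

\begin{remark}\label{rem:np}
(Eventually-always tasks) For these tasks the schedule remains an input, and deciding whether a suitable one exists is NP-hard. Consider the NP-complete problem of sequencing $Q$ jobs on one machine, with integer lengths $l_q\ge1$, release times $a_q$ and deadlines $d_q$ \cite[SS1]{gj}. We may assume $1\le a_q\le d_q-l_q$. Take a scalar output with $y(0)=0$, the permanent predicate $(Q+1)^2-y^2$, the number $\varepsilon=1/(Q+1)$, and
\[
\phi=\bigwedge_qF_{[a_q,d_q-l_q]}G_{[0,l_q-\varepsilon]}\big(\tfrac19-(y-q)^2>0\big).
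\]
This formula is satisfiable exactly when there are $s_q\in[a_q,d_q-l_q]$ making the intervals $[s_q,s_q+l_q-\varepsilon]$ disjoint. A valid job sequence gives such numbers. Conversely, given the $s_q$, keep their order and start each job as early as possible. By induction, the $k$th job starts at an integer time at most $(k-1)\varepsilon<1$ later than its $s_q$. It therefore meets its deadline.
\end{remark}

\subsection{Arbitrary connected communication graphs}\label{sec:relay}

Now suppose that agents can read only the variables of their neighbors in an undirected graph $\mathcal G^c$. We pass enclosing boxes along paths of this graph. The corners of the boxes are themselves controlled by \eqref{eq:law}, so no error bound has to be fixed in advance.

Assume that a number $R$ with $Y(t)\subseteq(-R,R)^n$ for all $t$ is known. Consider a predicate $j$ with $|S_j|\ge2$ and owner $o$. For each $i\in S_j\setminus\{o\}$, choose a path $i=i_0,i_1,\dots,i_m=o$ in $\mathcal G^c$. Agent $i_l$, $1\le l\le m$, stores two vectors $\underline w_l,\overline w_l\in\R^{n_i}$, where we suppress the indices $i$ and $j$. Put $\underline w_0=\overline w_0=y_i$, and introduce as predicate functions the components of
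\begin{equation}\label{eq:nest}
\underline w_{l-1}-\underline w_l,\qquad\overline w_l-\overline w_{l-1},\qquad1\le l\le m .
\end{equation}
The owner stacks the vectors $\underline w_m$ of all these paths, together with $y_o$, into $\underline w\in\R^d$, where $d=\sum_{i\in S_j}n_i$. It forms $\overline w$ from the $\overline w_m$ and $y_o$ in the same way. Regard $h_j(\cdot,t)$ as a function on $\R^d$, and introduce
\begin{equation}\label{eq:vert}
h_j\big(\underline w+\Delta e_k,t\big),\quad k=0,\dots,d,\qquad\Delta=\mathbf 1^\top(\overline w-\underline w),
\end{equation}
where $e_0=0$ and $e_1,\dots,e_d$ are the unit vectors.

The predicates \eqref{eq:nest} and \eqref{eq:vert} replace predicate $j$. They inherit its window, its function $\sigma_j$, its permanence and its group, if any. Each stored coordinate $\zeta$ is treated as an additional first-order agent $\dot\zeta=v$, with the permanent predicate $R^2-\zeta^2$. We call \eqref{eq:law}, applied to this enlarged system, the \emph{relay controller}.

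\begin{theorem}\label{thm:relay}
Let $\mathcal G^c$ be connected, let the predicates be concave, and let $R$ be as above. Under the relay controller, each agent reads only its own variables and the outputs and stored vectors of its neighbors. If some signal starting at $y(0)$ meets $W$, then the stored vectors can be initialized so that all predicates of the enlarged system that are due at time $0$ are positive. For every such initialization, the conclusion of Theorem~\ref{thm:main}~i) holds for the original task $W$. Under the hypotheses of Theorem~\ref{thm:probe}, its conclusion holds for the original formula $\Theta$.
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

The feasibility condition is the same as with full communication. Only the owner needs to know $h_j$; the other agents on the paths need only $\sigma_j$ and $R$.

\section{Case Study}

We illustrate the results analytically. Consider $N\ge3$ agents of the form \eqref{eq:plant} on a ring, with scalar outputs and arbitrary orders. Each has the permanent predicate $R^2-y_i^2$, positive at time $0$, and the task
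\[
\phi_i=G_{[1,3]}\big(1-(y_i-y_{i+1})^2>0\big),\qquad y_{N+1}:=y_1 .
\]
The task graph is a cycle. The $N$ task gradients are orthogonal to $\mathbf 1$, so they are linearly dependent at every point. Hence neither \cite{source} nor \cite{zac26} applies.

Let $1\le\kappa<R$ and $0\le\varepsilon<1$. Give agent $1$ the private task $G_{[1,2]}(y_1>\kappa)$, and give an agent $k\ne1$ the private task $G_{[2+\varepsilon,3]}(y_k<-\kappa)$. With $\sigma(t)=\min\{1,\dist(t,[1,3])\}$, every other agent uses
\[
p_i=\sum_{l=i\pm1}2(y_l-y_i)\Lambda\big(1-(y_l-y_i)^2,\sigma\big)-\frac{2y_i}{R^2-y_i^2},
\]
and agents $1$ and $k$ each add one term for their private task.

If $\varepsilon>0$, the predicates due at any time are satisfied by a point with equal coordinates. If $\varepsilon=0$, the predicates due at $t=2$ are feasible exactly when $2\kappa$ is smaller than the ring distance between agents $1$ and $k$. By Theorem~\ref{thm:main}, the controller succeeds in all these feasible cases, although agent $1$ knows neither $\varepsilon$ nor the task of agent $k$.

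Finally, let $\varepsilon>0$ and give agent $2$ the task $F_{[1,3]}(y_2<0)$. Every $t^*\in[1,2]$ is infeasible, since $y_2>\kappa-1\ge0$ at these times. Agent $2$ cannot see this from its own predicates. By Theorem~\ref{thm:probe}, all tasks are satisfied for small $\tau$ without any choice of $t^*$.

\section{Conclusions}

For smooth concave predicates on a bounded workspace, joint feasibility at each time, together with a consistent initial output, is necessary and sufficient for a closed-form distributed law to meet a windowed task. This holds for every task graph and for unknown strict-feedback agents with positive definite gains. It removes the acyclicity and gradient hypotheses of \cite{source}, and it extends to unscheduled eventually-tasks and to connected communication graphs under the conditions of Theorems~\ref{thm:probe} and~\ref{thm:relay}. The results rely on unconstrained inputs and continuous information exchange. For general nested formulae, a schedule must still be supplied.

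\appendix

\subsection{Properties of the multiplier}

Let $(h,\sigma)\in\Op$ and $\lambda=\Lambda(h,\sigma)$. By \eqref{eq:Lambda},
\begin{equation}\label{eq:quad}
\sigma^2\lambda^2+h\lambda=1 .
\end{equation}
The numbers $1/\lambda$ and $\sigma^2\lambda$ equal $\frac12(\sqrt{h^2+4\sigma^2}\pm h)$, so both are at most $|h|+|\sigma|$. For $|h|\le H$ and $\sigma\in[0,1]$ we obtain:
\begin{enumerate}[label=(L\arabic*),leftmargin=2.6em]
\item $\lambda\ge1/(H+1)$;
\item if $\sigma\ge s>0$, then $\lambda\le(H+1)/s^2$;
\item if $h>0$, then $\lambda\le1/h$;
\item if $h\le0$, then $\sigma\lambda\ge1$.
\end{enumerate}
Let $P(h,\sigma)=\ln\lambda+\frac12\sigma^2\lambda^2$. Differentiating $h=\lambda^{-1}-\sigma^2\lambda$ and multiplying by $\lambda$ gives
\[
(\lambda^{-1}+\sigma^2\lambda)\,d\lambda=-\lambda\,dh-2\sigma\lambda^2d\sigma .
\]
Since $dP=(\lambda^{-1}+\sigma^2\lambda)\,d\lambda+\sigma\lambda^2d\sigma$, it follows that
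\begin{equation}\label{eq:dP}
\partial_hP=-\lambda,\qquad\partial_\sigma P=-\sigma\lambda^2 .
\end{equation}

\subsection{Proofs of the results}

We first record a monotonicity property of negation-free formulae.

\begin{lemma}\label{lem:mono}
Let $\phi$ be built by the operators in \eqref{eq:syntax} from finitely many formulae, called atoms. Let $T$ be the sum of the right endpoints of all intervals in $\phi$. Let $y^*$ and $y$ be signals, and let $\delta>0$. Suppose that
\begin{equation}\label{eq:mono}
\rho^\chi(y^*,t)\ge\delta\ \Longrightarrow\ \rho^\chi(y,t)>0
\end{equation}
for every atom $\chi$ and every $t\in[0,T]$. Then \eqref{eq:mono} holds for $\chi=\phi$ and $t=0$.
\end{lemma}
\begin{IEEEproof}
Evaluating $\rho^\phi$ at time $0$ involves the atoms only at times in $[0,T]$. Each operator takes maxima and minima of continuous functions over compact sets, so these extrema are attained. Both operations then preserve the implication \eqref{eq:mono}, and the claim follows by induction on $\phi$.
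\end{IEEEproof}

\medskip
{\bf Proof of Proposition~\ref{prop:sched}.}
A signal that meets a schedule witnesses satisfiability. Conversely, let $y^*$ witness satisfiability, and put $\delta=\rho^\phi(y^*,0)>0$. With $T$ as in Lemma~\ref{lem:mono}, define the closed sets
\[
W_j=\{t\in[0,T]:h_j(y^*(t),t)\ge\delta\},\qquad j\notin J_0,
\]
and $W_j=\Rp$ for $j\in J_0$. Then $y^*$ meets $W$. By Lemma~\ref{lem:mono}, with the predicates as atoms, $W$ is a schedule for $\phi$.
\hfill$\blacksquare$

\medskip
{\bf Proof of Proposition~\ref{prop:comp}.}
\emph{Step 1: bounds on $V$.} By (L1), each bracket in \eqref{eq:V} is at least $\ln((H+1)\lambda_j)\ge0$. This gives the lower bounds in \eqref{eq:Vbounds}. By \eqref{eq:quad} and $\ln z\le z-1$, each bracket is at most
\[
(H+1)\lambda_j-1+\tfrac12(1+H\lambda_j)\le\tfrac32(H+1)\lambda_j .
\]
Since $1\le(H+1)\ell$, the upper bound follows.

\emph{Step 2: large multipliers cannot cancel.} We claim that there are $\eta_0\in(0,t_0/2]$ and $B>0$ such that
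\begin{equation}\label{eq:nocancel}
\ell\le B(1+\|p\|)
\end{equation}
for all $(t,y,\sigma)$ with $|t-t_0|\le\eta_0$, $y\in Y(t)$, $\sigma\in[0,1]^M$, $\sigma_j\ge s$ for $j\notin A$, and $(h_j(y,t),\sigma_j)\in\Op$ for all $j$.

Otherwise there are such triples $(t^m,y^m,\sigma^m)$ with $t^m\to t_0$ and $\ell^m>m(1+\|p^m\|)$. Pass to a subsequence along which $y^m\to y\in Y(t_0)$ and $\lambda_j^m/\ell^m\to\nu_j$ for all $j$. Then $\nu_j\ge0$, $\sum_j\nu_j=1$, and
\[
\sum_j\nu_j\nabla_yh_j(y,t_0)=\lim_{m\to\infty}p^m/\ell^m=0 .
\]
If $\nu_j>0$, then $\lambda_j^m\to\infty$. This forces $j\in A$ by (L2), and $h_j(y,t_0)\le0$ by (L3). Thus $A$ is not regular at $t_0$, a contradiction.

\emph{Step 3: the derivative of $V$.} Put $c=c_0/(6B^2)$ and $\eta=\min\{\eta_0,c\}$. The function $V$ is locally absolutely continuous on $\T$, and \eqref{eq:dP} gives
\[
\dot V=-\sum_ip_i^\top\dot y_i-\sum_j\lambda_j\partial_th_j-\sum_j\sigma_j\dot\sigma_j\lambda_j^2 .
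\]
By \eqref{eq:contract}, \eqref{eq:sigcond} and (L2),
\[
\dot V\le-c_0\|p\|^2+NC_0+H\ell+\eta\ell^2+M(H+1)^2/s^5 .
\]
From \eqref{eq:nocancel} we get $\ell^2\le2B^2(1+\|p\|^2)$, that is, $c_0\|p\|^2\ge3c\ell^2-c_0$. Also $H\ell\le c\ell^2+H^2/(4c)$ and $\eta\le c$. Therefore \eqref{eq:Vdot} holds with
\[
C=c_0+NC_0+H^2/(4c)+M(H+1)^2/s^5 .
\]
None of the constants depends on the functions $\sigma_j$.
\hfill$\blacksquare$

\medskip
{\bf Proof of Lemma~\ref{lem:local}.}
Set $\xi_{i,r_i+1}:=0$. For $t>0$, \eqref{eq:law} gives
\begin{equation}\label{eq:next}
x_{i,k+1}=\alpha_{i,k}+\xi_{i,k+1}/\beta,\qquad1\le k\le r_i .
\end{equation}
Hence $\dot y_i=g_{i,1}p_i+d_i$ with $d_i=f_{i,1}+g_{i,1}\xi_{i,2}/\beta$. For $t\in[t_0/2,2t_0]$, the pair $(t,y(t))$ lies in a fixed compact set by Assumption~\ref{as:pred}. Moreover, $\|\xi_{i,2}\|<1$ and $\beta\ge\beta(t_0/2)>0$. By Assumption~\ref{as:plant}, there are $D,\underline g>0$, independent of the solution and of the $\sigma_j$, such that $\|d_i\|\le D$ and
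\[
p_i^\top\dot y_i\ge\underline g\|p_i\|^2-D\|p_i\|\ge\tfrac12\underline g\|p_i\|^2-D^2/(2\underline g).
\]
This is \eqref{eq:contract}.
\hfill$\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:main}.}
We prove i) in three steps and then deduce ii).

\emph{Step 1: local existence.} Let $\D_1$ be the set of $(t,y)$ with $t\ge0$ and $(h_j(y,t),\sigma_j(t))\in\Op$ for all $j$. For $1\le k<r$, let $\D_{k+1}$ be the set of $(t,\bar x_{k+1})$ such that $(t,\bar x_k)\in\D_k$ and $\|\xi_{i,k+1}\|<1$ whenever $r_i>k$. These sets are open relative to $\{t\ge0\}$. Each $\alpha_{i,k}$ is continuous on $\D_k$, and it is locally Lipschitz there if $r\ge2$.

The hypothesis on $y(0)$ and the equality $\beta(0)=0$ give $(0,x(0))\in\D_r$. The closed-loop vector field is measurable in $t$, continuous in $x$, and bounded on compact subsets of $\D_r$. By Carath\'eodory's existence and continuation theorems \cite[Sec.~I.5]{hale}, a solution exists, and each solution extends to a maximal one on an interval $[0,\omega)$. If $\omega<\infty$, then for no $t_1<\omega$ does its graph over $[t_1,\omega)$ lie in a compact subset of $\D_r$. Suppose that $\omega<\infty$.

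\emph{Step 2: the multipliers stay bounded.} Let $L\ge1$ be a Lipschitz constant of all $\sigma_j$. Take $t_0=\omega$ and $A=J(\omega)$. Choose $s\in(0,1/L]$ with $\sigma_j(\omega)\ge2s$ for $j\notin A$. Let $c_0,C_0$ be given by Lemma~\ref{lem:local}, and then $\eta,c,C$ by Proposition~\ref{prop:comp}.

For $j\in A$ we have $\sigma_j(\omega)=0$, so $|\sigma_j\dot\sigma_j|\le L^2|t-\omega|$ almost everywhere. Hence \eqref{eq:sigcond} holds on $[t_1,\omega)$ for some $t_1\in[\omega-\eta,\omega)$. By \eqref{eq:Vdot}, $V$ is bounded above on $[t_1,\omega)$. By \eqref{eq:Vbounds}, all $\lambda_j$ are bounded there by some $\bar\lambda$. The graph of $y$ over $[t_1,\omega)$ thus lies in the set of $(t,y)$ with $t\in[t_1,\omega]$, $y\in Y(t)$ and
\[
h_j+\sqrt{h_j^2+4\sigma_j^2}\ge2/\bar\lambda\quad\text{for all }j .
\]
This is a compact subset of $\D_1$.

\emph{Step 3: the higher states.} Suppose that $k<r$ and that the graph of $\bar x_k$ over $[t_1,\omega)$ lies in a compact set $K_k\subset\D_k$. All bounds in this step refer to $[t_1,\omega)$, where $\beta\ge\beta(t_1)>0$.

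The functions $\alpha_{l,m}$ with $m\le\min\{k,r_l\}$ are bounded. By \eqref{eq:next}, so are the corresponding $x_{l,m+1}$, including those that are inputs. Hence $\bar x_{k+1}$ is bounded, and by \eqref{eq:plant} so is $\dot{\bar x}_k$. Since $\alpha_{i,k}$ is Lipschitz on $K_k$, it is Lipschitz in time along the solution.

Let $r_i>k$ and $\xi=\xi_{i,k+1}$. By \eqref{eq:plant}, \eqref{eq:law} and \eqref{eq:next},
\begin{align*}
\dot\xi={}&-\frac{\beta\,g_{i,k+1}\,\xi}{1-\|\xi\|^2}+\frac{\dot\beta}{\beta}\,\xi+g_{i,k+1}\xi_{i,k+2}\\
&+\beta\,(f_{i,k+1}-\dot\alpha_{i,k}).
\end{align*}
All terms but the first are bounded. By Assumption~\ref{as:plant}, there are $c_1,C_1>0$ with
\[
\frac{d}{dt}\|\xi\|^2\le C_1-\frac{c_1\|\xi\|^2}{1-\|\xi\|^2}.
\]
The right side is negative when $\|\xi\|^2>C_1/(C_1+c_1)$. Therefore
\[
\|\xi\|^2\le\max\{\|\xi(t_1)\|^2,\ C_1/(C_1+c_1)\}<1 .
\]
So the graph of $\bar x_{k+1}$ lies in a compact subset of $\D_{k+1}$.

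By induction, the graph of $x$ over $[t_1,\omega)$ lies in a compact subset of $\D_r$. This contradicts Step~1, so $\omega=\infty$. The output is admissible on $\Rp$, which means that it meets $W$. The state and the inputs are continuous on $\Rp$, hence bounded on bounded intervals. This proves i).

For ii), let $y^*$ be a signal as in (a). The point $y^*(t)$ shows that $J(t)$ is feasible at $t$, and $y^*(0)=y(0)$, so (b) holds. Lemma~\ref{lem:slater} and part i) show that (b) implies (c). Under (c), the closed-loop output is a signal as in (a).
\hfill$\blacksquare$

\medskip
The proof of Theorem~\ref{thm:probe} rests on the following lemma. It says that, for small $\tau$, the closed loop achieves $\psi_q$ near any given positive time at which this is possible.

\begin{lemma}\label{lem:hit}
Let the predicates be concave, let (b) hold, and use \eqref{eq:probe}. Suppose that $J(t_0)\cup J^q$ is feasible at $t_0>0$, and let $\eta'>0$. Then there is $\tau'>0$ such that, for $\tau<\tau'$, every maximal closed-loop solution has $\rho^{\psi_q}(y,t)>0$ at some $t$ with $|t-t_0|\le\eta'$.
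\end{lemma}
\begin{IEEEproof}
The functions \eqref{eq:probe} are Lipschitz and positive. So Theorem~\ref{thm:main} applies, and maximal solutions are defined on $\Rp$.

The set $A=J(t_0)\cup J^q$ is regular at $t_0$ by Lemma~\ref{lem:slater}. Choose $s\in(0,1]$ with $\sigma_j(t_0)\ge2s$ for all $j\notin J(t_0)$ that belong to no group. Take $c_0,C_0$ from Lemma~\ref{lem:local}, and $\eta,c,C$ from Proposition~\ref{prop:comp}. None of these numbers depends on $\tau$. We may assume that $\eta'\le\min\{\eta,s\}$. Put $C_2=3(H+1)$, and let $\tau$ be so small that
\[
(2Q+1)\tau\le2\eta',\qquad\tau^4\le\frac{c}{2C},\qquad\tau\le\frac{c}{4C_2}.
\]
Then $[t_0-\eta',t_0+\eta']$ contains a whole slot $\T$ of group $q$. On $\T$, we have $\sigma_j=\tau^2$ for $j\in J^q$ and $\sigma_j=1$ for the other groups. The remaining $\sigma_j$ are $1$-Lipschitz. They are at most $\eta'$ if $j\in J(t_0)$, and at least $s$ otherwise. Hence \eqref{eq:sigcond} holds on $\T$.

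Suppose that $\rho^{\psi_q}(y,t)\le0$ throughout $\T$. By (L4), $\ell\ge\tau^{-2}$ on $\T$. Then \eqref{eq:Vdot} and \eqref{eq:Vbounds} give
\[
\dot V\le-\tfrac12c\,\ell^2\le-\tfrac12c\max\{V^2/C_2^2,\ \tau^{-4}\}.
\]
The first term of the maximum shows that $1/V$ grows at a rate of at least $c/(2C_2^2)$. Hence $V\le4C_2^2/(c\tau)$ at the midpoint of $\T$, whatever its value at the start. The second term shows that $V$ drops by at least $c/(4\tau^3)\ge4C_2^2/(c\tau)$ during the second half of $\T$. Thus $V\le0$ at the end of $\T$, which contradicts \eqref{eq:Vbounds}.
\end{IEEEproof}

\medskip
{\bf Proof of Theorem~\ref{thm:probe}.}
The first assertion follows from Theorem~\ref{thm:main}~ii). Let $y^*$ be the signal in the hypothesis, put $\delta=\rho^\Theta(y^*,0)>0$, and let $T$ be as in Lemma~\ref{lem:mono}. For an atom $\chi=F_{[a,b]}\psi_q$ of $\Theta$, consider the compact set
\[
K_\chi=\{t\in[0,T]:\rho^\chi(y^*,t)\ge\delta\}.
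\]
Let $t\in K_\chi$. Since $a<b$ and $y^*$ is continuous, there is $t_0\in(t+a,t+b)$ with $\rho^{\psi_q}(y^*,t_0)>0$. In particular, $t_0>0$. The point $y^*(t_0)$ shows that $J(t_0)\cup J^q$ is feasible at $t_0$.

Choose $\eta'>0$ with $[t_0-2\eta',t_0+2\eta']\subseteq[t+a,t+b]$. Then $[t_0-\eta',t_0+\eta']\subseteq[\tilde t+a,\tilde t+b]$ whenever $|\tilde t-t|<\eta'$. By Lemma~\ref{lem:hit}, for all small $\tau$, every maximal solution has $\rho^\chi(y,\tilde t)>0$ at all such $\tilde t\ge0$.

Finitely many of these neighborhoods cover $K_\chi$, and there are finitely many atoms. Hence there is $\tau_0>0$ such that \eqref{eq:mono} holds for all atoms and all $t\in[0,T]$ when $\tau<\tau_0$. Lemma~\ref{lem:mono} gives $\rho^\Theta(y,0)>0$.
\hfill$\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:relay}.}
Each predicate \eqref{eq:nest} involves one output or stored coordinate at each of two adjacent agents. Each remaining predicate of the enlarged system involves the variables of a single agent. This proves the claim on information. Every new predicate function is affine, equal to $R^2-\zeta^2$, or a composition of $h_j$ with an affine map. So the new predicates are concave and as smooth as Assumption~\ref{as:pred} requires.

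\emph{Step 1: the replacements imply the original.} Suppose that the functions \eqref{eq:nest} for predicate $j$ are nonnegative, and let $z$ stack the outputs $y_i$, $i\in S_j$. Then $\underline w\le z\le\overline w$. Hence $z-\underline w\ge0$ and $\mathbf 1^\top(z-\underline w)\le\Delta$. So $z$ is a convex combination of the points $\underline w+\Delta e_k$, and concavity gives
\begin{equation}\label{eq:sound}
h_j(z,t)\ge\min_{0\le k\le d}h_j(\underline w+\Delta e_k,t).
\end{equation}
In particular, if all permanent predicates of the enlarged system are nonnegative, then $y\in Y(t)$ and every stored coordinate lies in $[-R,R]$. The enlarged system therefore satisfies Assumptions~\ref{as:plant} and~\ref{as:pred}.

\emph{Step 2: feasibility is preserved.} Let $J_0\subseteq A\subseteq J$, and suppose that $h_j(y,t)>0$ for all $j\in A$. Then $y\in(-R,R)^n$. On every path, set
\[
\underline w_l=y_i-l\vartheta\mathbf 1,\qquad\overline w_l=y_i+l\vartheta\mathbf 1,\qquad\vartheta>0 .
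\]
The functions \eqref{eq:nest} equal $\vartheta$. As $\vartheta\to0$, the functions \eqref{eq:vert} tend to $h_j(y,t)$, and each stored coordinate tends to a coordinate of $y$. For small $\vartheta$, the replacements of all predicates in $A$ and all functions $R^2-\zeta^2$ are therefore positive.

\emph{Step 3: conclusion.} Step~2 with $t=0$, $y=y(0)$ and $A=J(0)$ provides an initialization. With $A=J(t)$, it shows that the enlarged task satisfies (b) for every initialization as in the statement. Theorem~\ref{thm:main} then applies to the enlarged system, and by \eqref{eq:sound} the output meets $W$.

With $A=J(t_0)\cup J^q$, Step~2 transfers the hypothesis of Lemma~\ref{lem:hit} to the enlarged system. By \eqref{eq:sound}, its conclusion holds for the original $\psi_q$. The proof of Theorem~\ref{thm:probe} uses the closed loop only through Theorem~\ref{thm:main} and that conclusion, so it applies unchanged.
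\hfill$\blacksquare$

\end{document}
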